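# EMERGENCE OF INVARIANCE FROM TWO CLASSES: OPTIMAL RETRIEVAL WITHOUT TRAIN-UNSEEN SIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why do the features of a classifier cluster classes that it has never seen? One-step analyses of two-layer networks attribute this to *train-unseen similarity*: training adds a low-rank spike to the weights, and an unseen class benefits when its mean overlaps the spike. We prove that continued training creates a second mechanism, which needs no overlap. We solve the gradient descent dynamics of a sigmoidal two-layer network trained on two Gaussian classes with anisotropic within-class covariance $\Sigma$. The solution covers the squared and logistic losses, with width and sample size as small as proportional to the dimension. Besides acquiring the spike, every neuron is multiplied by the filter $e^{-\tau(t)\Sigma}$, which erases the directions whose variance greatly exceeds the squared distance between the training classes. This gives asymptotically exact formulas for Alignment, Elasticity and Recall@1 on unseen classes. When $\Sigma$ consists of white noise and a strong nuisance subspace, and the width is superlinear, training raises Recall@1 from chance to its Bayes-optimal value at zero train-unseen similarity. The spike alone stays at chance. So does any linear network whose update has smaller rank than the nuisance.

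## 1 INTRODUCTION

In metric learning, a network is trained on some classes and its hidden features are used to retrieve others. The paper *Emergence of Alignment and Local Elasticity in Two-Layer Neural Networks*, cited below as [ALE], asks when the features of an unseen class move, when they align, and when retrieval improves. For one gradient step on a binary task, its answer is governed by the train-unseen similarity $|\beta^\top m|$. Here $\beta\propto X^\top y$ and $m$ is the unseen class mean.

In high dimension, a typical new class is almost orthogonal to any given direction. The one-step theory therefore leaves little for two training classes to teach. However, new classes share their within-class variation with the training classes, as all faces share pose and lighting. A good metric should ignore this variation. We ask three questions. Does plain gradient descent learn to ignore it? Which part of it is removed? How good is the resulting metric?

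The classifier can fit its labels without learning any invariance, because a wide output layer averages the nuisance away. We show that the individual neurons learn the invariance nevertheless, and that they can learn it well enough for optimal retrieval.

### 1.1 RELATED WORKS

**Spiked descriptions of feature learning** Ba et al. (2022) and Moniri et al. (2024) describe the first gradient step as a rank-one update. [ALE] and Yoo et al. (2025) apply this description to unseen classes. Later results find boundedly many spikes after two steps (Moniri & Hassani, 2026), rank-two gradients for spiked data (Sonthalia et al., 2025), and low-rank dynamics for whitened data (Xu et al., 2026). In our regime the important part of the update can have rank polynomial in the dimension.

**Transfer and nuisance removal** Guarantees for new classes typically rely on many training classes (Galanti et al., 2022). Speaker verification suppresses within-class variation by an explicit processing step (Hatch et al., 2006), and our evaluation model is the Gaussian class model of Ioffe (2006). Weight decay can remove all task-irrelevant directions (Mousavi-Hosseini et al., 2023), but these include the directions that distinguish unseen classes. The filter found here is selective and uses no regularizer. Maennel et al. (2020) show by symmetry that, under random labels, the weight covariance shares eigenspaces with the data covariance. We determine the spectral map for a classification task and derive its effect on retrieval.

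**Mean-field dynamics** Reducing Gaussian mixture dynamics to order parameters by Stein's lemma is standard (see Refinetti et al., 2021). Generic comparisons with the mean-field limit (Mei et al., 2019) lose an exponential of the Lipschitz constant of the dynamics, and here that constant can be a power of the dimension. We split the error into a one-neuron term and a dissipative interaction, an idea used by Chen et al. (2020) and Glasgow & Bruna (2026). Our new estimate bounds the accumulated instability by $O(\sqrt{\log d})$, using the fact that only a bounded amount of variance can be removed.

### 1.2 OVERVIEW

Let $F_t(x)\in\mathbb R^N$ be the hidden feature at time $t$. We use the scores of [ALE], normalized by the width and evaluated with the weights held fixed.

**Definition 1.1** (Alignment and Elasticity). For two samples $x,x'$ of one random unseen class,
$$\mathrm{Al}_t=\tfrac1N\mathbb E[F_t(x)^\top F_t(x')],\qquad \mathrm{El}_t=\tfrac1N\mathbb E\|F_t(x)-F_0(x)\|^2 .$$

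**Definition 1.2** (Recall@1). A gallery holds one sample from each of $M$ unseen classes, and the query is a fresh sample from one of them. $\mathrm{Recall}_t$ is the probability that the gallery feature most similar to the query feature has the right class. Similarity may be the inner product or the cosine.

**Theorem 1.3** (Informal version of Theorems 3.2 and 4.3). *Train on $\mathcal N(\pm\mu,\Sigma)$. Then*
$$w_j(t)\approx e^{-\tau(t)\Sigma}w_j(0)\pm u(t)\frac{\mu}{\|\mu\|^2},\qquad \tau(t)\asymp \frac{t^2}{\|\mu\|^2},$$
*where $(u,\tau)$ solves an explicit planar ODE. If $\Sigma$ is the identity plus a strong nuisance, the Recall@1 of a wide network on classes of zero similarity rises from $1/M$ to the best value attainable by any rule that knows $\Sigma$.*

The mechanism is as follows. Once a neuron has a positive mean response to its class, that response lies on the concave side of the sigmoid. Reducing its input variance then increases its mean output. The gradient of that variance is $2\Sigma w_j$, which points in a different direction for each neuron.

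## 2 PROBLEM STATEMENTS

**Notations** We write $\|w\|_\Sigma^2=w^\top\Sigma w$ and $\operatorname{avg}=\frac1N\sum_j$. The mean over the training set is $\mathbb E_n$, and $\|g\|_n^2=\mathbb E_n g^2$. Limits are as $d\to\infty$, and w.h.p. means with probability $1-o(1)$. Constants $c,C>0$ do not depend on $d$. For independent standard normals $Z,Z_1,Z_2,\dots$, define
$$\phi_i(u,v)=\mathbb E\,\sigma^{(i)}(u+\sqrt vZ),\quad \phi=\phi_0,\qquad R_M(\theta)=\mathbb P\big(Z_1+\theta>\max_{2\le l\le M}Z_l\big).$$
The function $R_M$ increases from $R_M(0)=1/M$ to $1$.

### 2.1 PROBLEM SETTINGS

Fix $\epsilon,T,C_0>0$ and $M\ge2$.

**Size Regime** The sample size and width satisfy $d/C_0\le n,N\le d^{C_0}$. This includes the proportional regime.

**Training Data** We observe $x_i=y_i\mu+\xi_i$, with labels $y_i=\pm1$ and independent noise $\xi_i\sim\mathcal N(0,\Sigma)$. Put $D=\|\mu\|^2$.

**Evaluation Data** The unseen means $m_1,\dots,m_M$ are i.i.d. $\mathcal N(0,sI_d)$, where $0<s\to0$. The gallery is $\tilde x_l=m_l+\tilde\xi_l$ and the query is $\tilde x_0=m_1+\tilde\xi_0$, with independent $\mathcal N(0,\Sigma)$ noise. The gallery is presented in random order.

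**Network Structure** The feature is $F(x)=\sigma(W^\top x)$ and the output is $f(x)=\operatorname{avg}a_j\sigma(w_j^\top x)$. The signs $a_j=\pm1$ are fixed, and the $w_j(0)$ are i.i.d. $\mathcal N(0,I_d/d)$.

**Optimization Problem** With $L(W)=\mathbb E_n\ell(yf(x))$, gradient descent is
$$W(t+h)=W(t)-h\tfrac ND\nabla L(W(t)),\qquad 0<h\le 1/d,$$
interpolated linearly on $[0,T]$. The proofs also cover gradient flow.

**Assumption 2.1** (Activation and Loss). *The activation $\sigma$ is odd and smooth, and it and each of its derivatives are bounded. It satisfies $\sigma'>0$, and $\sigma''<0$ on $(0,\infty)$. The loss is $C^2$, with $\ell''>0$ and $\ell'(0)<0$. We put $\psi=-\ell'$.*

Positive multiples of tanh and erf qualify, as do the squared and logistic losses.

**Assumption 2.2** (Training Data Structure).
$$\Sigma\succeq I,\quad \operatorname{tr}\Sigma\le C_0d,\quad \mu^\top\Sigma\mu\le C_0D,\quad d^{1/2+\epsilon}\le D\le d^{1-\epsilon},\quad \|\Sigma\|^3\le Dd^{2-\epsilon}.$$

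These assumptions hold throughout. The last inequality is automatic when $\|\Sigma\|\le d^{5/6}$. Our sharpest results also use the following condition.

**Condition 2.3** (Strong Nuisance). *There is a spectral projection $P$ of $\Sigma$, of rank $k\ge1$, such that $\Sigma=I$ on $\ker P$ and $\Sigma\succeq\lambda I$ on the range of $P$, where $\lambda\ge D\log^2d$.*

*Remark* 2.4. For any $\alpha\in(1/2,1)$, one may take $\lfloor d^{1-\alpha}\rfloor$ nuisance directions of variance $d^\alpha$, a typical direction for $\mu$, and $D=d^{\alpha'}$ with $\max(1/2,3\alpha-2)<\alpha'<\alpha$. The nuisance then carries about half of the within-class variance.

## 3 ANALYSIS OF FEATURES ALONG THE TRAINING TRAJECTORY

### 3.1 THE SPIKE AND THE FILTER

Define $u(t),\tau(t)$ by $u(0)=\tau(0)=0$ and
$$\dot u=r\,\phi_1(u,v),\qquad D\dot\tau=-r\,\phi_2(u,v),\qquad r=\psi(\phi(u,v)),\qquad v=\tfrac1d\operatorname{tr}(\Sigma e^{-2\tau\Sigma}).\tag{1}$$
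Write $H=H_t=e^{-\tau(t)\Sigma}$.

**Lemma 3.1.** *Uniformly on $[0,T]$, we have $r\asymp1$, $v\asymp1$, $u\asymp t$ and $D\dot\tau\asymp t$.*

**Theorem 3.2** (Decomposition of Trained Weights). *Define $e_j(t)$ by*
$$w_j(t)=H_tw_j(0)+a_j\frac{u(t)}D\mu+e_j(t).$$
*Then w.h.p.*
$$\sup_{t\le T}\max_j\big(D\|e_j\|^2+\|e_j\|_\Sigma^2\big)\le d^{-\epsilon/3},$$
$$\sup_{t\le T}\operatorname{avg}D\|e_j\|^2+\int_0^Tt\,\operatorname{avg}\|e_j\|_\Sigma^2\,dt\le Dd^{-1+o(1)}.$$

The proofs are in Appendices B–D.

### 3.2 REMOVAL OF A STRONG NUISANCE

Optimal retrieval requires squared errors of smaller order than $d^{-1/2}$. The next result, proved in Appendix D, reaches this precision.

**Proposition 3.3.** *Under Condition 2.3, for each fixed $t_0\in(0,T)$, w.h.p.*
$$\int_{t_0}^T\operatorname{avg}\|Pw_j\|_\Sigma^2\,dt+\lambda\sup_{t_0\le t\le T}\operatorname{avg}\|Pw_j\|^2\le d^{-1/2-\epsilon/2}.$$

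**Note 3.4** (Length of training). By Theorem 3.2 and Lemma C.1(b, c), the training loss is $\ell(\phi(u,v))+o(1)$. Take $\sigma=2\tanh$ and $\ell(z)=(1-z)^2/2$. Then $r>0$ means $\phi<1$, which bounds $u$ independently of $T$. Equation (4) below gives $r\le e^{-ct}$. The results therefore cover training to any fixed positive loss.

## 4 EMERGENCE OF ALIGNMENT, ELASTICITY AND OPTIMAL RETRIEVAL

**Theorem 4.1** (Alignment and Elasticity). *Let $(G_0,G_t)$ be centered Gaussian, with variances $v(0),v(t)$ and covariance $\frac1d\operatorname{tr}(\Sigma H_t)$. W.h.p., uniformly in $t\le T$,*
$$\mathrm{Al}_t=s\big(\phi_1(0,v(t))^2+o(1)\big),\qquad \mathrm{El}_t=\mathbb E(\sigma(G_t)-\sigma(G_0))^2+o(1).$$
*If $v(0)-v(t)\to0$, then $\mathrm{Al}_t/\mathrm{Al}_0\to1$ and $\mathrm{El}_t\to0$. If $v(0)-v(t)\ge c$, then $\mathrm{Al}_t/\mathrm{Al}_0-1$ and $\mathrm{El}_t$ both exceed a positive constant.*

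*Proof.* See Appendix E. □

As in [ALE], the two phenomena have a common emergence condition. For these classes, the condition is that the filter removes a positive share of the within-class variance.

We say that a statement holds *for most times* if there are deterministic sets $\mathcal T_d\subset[0,T]$ of measure $T-o(1)$ such that it holds along every sequence $t_d\in\mathcal T_d$. Put $\nu_t=\|\Sigma H_t^2\|_F/d$.

**Theorem 4.2** (Recall@1 for a General Spectrum). *Suppose $\nu_T+s\ge Dd^{-1+\epsilon'}$ for some fixed $\epsilon'>0$. At $t=0$ and for most times,*
$$\mathrm{Recall}_t=\mathbb E_{g\sim\mathcal N(0,I_d)}\,R_M\!\left(\frac{sd}{\|\Sigma e^{-2\tau(t)\Sigma}g\|}\right)+o_{\mathbb P}(1).\tag{2}$$

**Theorem 4.3** (Two Classes Give Bayes-Optimal Retrieval). *Assume Condition 2.3, $N/d\to\infty$ and $s\sqrt d\to\theta\in(0,\infty)$.*

1. *$\mathrm{Recall}_0\to1/M$ in probability.*
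2. *$\mathrm{Recall}_t\to R_M(\theta)$ in probability for most times. If $\|\Sigma\|\le\lambda d^{o(1)}$, this holds at every fixed $t\in(0,T]$.*
3. *Every retrieval rule, even one that knows $\Sigma$ and $s$, succeeds with probability at most $R_M(\theta)+o(1)$.*

*If instead $N\asymp d$ and $d^{-1/2}\ll s\ll\nu_0$, then part 1 holds, and part 2 holds with limit $1$.*

**Proposition 4.4** (Failure of Low-Rank Updates). *Assume Condition 2.3, $N/d\to\infty$ and $s\sqrt d\to\theta\in(0,\infty)$. Inner-product Recall@1 tends to $1/M$ in probability for:*

1. *the nonlinear features with weights $w_j(0)+a_ju(t)\mu/D$, which keep only the spike;*
2. *the linear features $W^\top x$, for any $W$ independent of the evaluation data with $\operatorname{rank}(W-W(0))<k$.*

These three results are proved in Appendix F. With a linear activation, every gradient has the form $ga^\top$. Hence, for $k\ge2$, a linear network stays at chance however long it is trained.

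**Note 4.5** (Exactly zero similarity). Project each $m_l$ orthogonally to $\beta\propto X^\top y$. This shifts $M+1$ Gaussian vectors of covariance $\Sigma\succeq I$ by $O_{\mathbb P}(\sqrt s)$, so it changes their law by $o(1)$ in total variation. Every Recall@1 statement therefore holds with $\beta^\top m_l=0$ exactly.

**Note 4.6** (Closer training classes teach more). Since $\tau\asymp1/D$ at fixed $t>0$, the filter cuts the spectrum at order $D$. Suppose $\Sigma$ has eigenvalues $(d/i)^\alpha$, with $1/2<\alpha\le5/6$ and $D\le d^{\alpha-\epsilon}$. By (2), the squared class separation needed for retrieval falls from $d\nu_0\asymp d^\alpha$ to $d\nu_t\asymp\sqrt d\,D^{1-1/(2\alpha)}$. This is a polynomial gain, and it grows as the training classes get closer.

## 5 CONCLUSION

In this model, gradient descent learns two things from a binary task. The spike records what separates the training classes, and the filter records what varies within them. The filter transfers to unseen classes that share this variation, even when their means are orthogonal to the training direction. For a strong nuisance, it makes nearest-neighbor search in the hidden layer asymptotically Bayes optimal.

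## A LIMITATIONS AND FUTURE WORKS

Our training classes are Gaussian and symmetric, and all classes share one covariance. The second layer consists of fixed signs, whereas [ALE] uses fixed Gaussian weights. The proof uses the concavity of the sigmoid and does not cover ReLU. The quantities $T$ and $M$ are fixed. We expect that the upper bound on $\|\Sigma\|$ and the restriction to most times can be relaxed. We report no experiments.

## B DETAIL OF THE SCALAR DYNAMICS

Each $\phi_i$ is bounded, with $\partial_u\phi_i=\phi_{i+1}$ and $\partial_v\phi_i=\frac12\phi_{i+2}$. For even $i$, $\phi_i$ is odd in $u$, so $|\phi_i|\le C|u|$. If $\gamma_v$ is the $\mathcal N(0,v)$ density, then
$$\phi_2(u,v)=2e^{-u^2/2v}\int_0^\infty\sigma''(z)\gamma_v(z)\sinh(zu/v)\,dz .$$
Consequently, on compact subsets of $[0,\infty)\times(0,\infty)$,
$$\phi_1\ge c,\qquad\phi_2\le-cu,\qquad\phi_3(0,v)\le-c.\tag{3}$$

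*Proof of Lemma 3.1.* Put $q=\frac1d\operatorname{tr}(\Sigma^2H^2)$. Then $\dot v=-2q\dot\tau$ and
$$\dot r=\psi'(\phi)\,r\,(\phi_1^2+\phi_2^2q/D).\tag{4}$$
So $r$ stays positive, and it is bounded because $\phi$ is. It follows that $0\le u\le Ct$, $0\le\tau\le C/D$ and
$$C_0\ge v\ge\tfrac1d\operatorname{tr}H^2\ge1-2C_0\tau=1-o(1).$$
By (3), $D\,d\tau/du\asymp u$, so $\tau\asymp u^2/D$. Since $q\le C_0/\tau$, the last factor in (4) is bounded. Thus $r\ge c$, and (1) and (3) give the remaining claims. □

Define
$$\Lambda=\max(\|\Sigma\|,D),\quad t_1=\sqrt{D/\Lambda},\quad\omega=t+t_1,\quad\eta=\sqrt{D/d}\,\log d,\quad A=\sqrt{q/D}+\eta/\omega^2 .$$
Assumption 2.2 gives
$$\eta^2\le d^{-\epsilon/2}(\log d)^2\,t_1^3,\qquad \frac{\log d}{\sqrt D}\le\eta,\qquad \frac{\|\Sigma\|_F}d\le\sqrt{\frac{C_0\Lambda}d}\le Cd^{-\epsilon/3}.\tag{5}$$
In particular $\eta=o(t_1)$.

**Lemma B.1.** *We have $\|\Sigma H\|\le CD/\omega^2$, $\omega A\le C$ and $\int_0^TA\,dt\le C\sqrt{\log d}$.*

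*Proof.* Both $\|\Sigma H\|$ and $q/C_0$ are at most $\min(\Lambda,1/\tau)\le CD/\omega^2$. This gives the first two claims. Splitting the integral at $t_1$,
$$\int_0^T\frac{\omega q}D\,dt\le\frac{2C_0t_1^2\Lambda}D+C\int_0^Tq\dot\tau\,dt\le C+C(v(0)-v(T))\le C.$$
Since $\int dt/\omega\le C\log d$, Cauchy–Schwarz gives $\int\sqrt{q/D}\,dt\le C\sqrt{\log d}$. Finally, $\int\eta\,\omega^{-2}dt\le\eta/t_1$. □

## C CONCENTRATION ESTIMATES

Replace $x_i$ by $y_ix_i$ and $w_j$ by $a_jw_j$. Since $\sigma$ is odd, we may assume from now on that $y_i=a_j=1$ and $x_i=\mu+\xi_i$. None of the scores changes. Put
$$p_j=Hw_j(0),\qquad b=u\mu/D,\qquad\bar f(x)=\operatorname{avg}\sigma((p_j+b)^\top x).$$
Note that $\|b\|_\Sigma\le C/\sqrt D$. Let $\Phi(w)=\mathbb E\sigma(w^\top x)=\phi(\mu^\top w,\|w\|_\Sigma^2)$, and let $\Phi_n$ be its empirical version. Then $\nabla\Phi(w)=\phi_1\mu+\phi_2\Sigma w$, with $\phi_1,\phi_2$ evaluated at $(\mu^\top w,\|w\|_\Sigma^2)$.

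**Lemma C.1.** *W.h.p. the following hold for all $i$, $j$ and $t\le T$.*

- *(a) $\|x_i\|\le C\sqrt d$, $\ \|p_j\|=1+o(1)$, $\ |\mu^\top p_j|\le C\eta$, $\ \|\Sigma p_j\|\le C\sqrt DA$ and $|\|p_j\|_\Sigma^2-v|\le CA\eta=o(1)$.*
- *(b) $|\bar f(x_i)-\phi(u,v)|\le C\eta$.*
- *(c) For all $e$, $\ \|e^\top\xi\|_n\le C\|e\|_\Sigma$ and $(\mathbb E_n(e^\top x)^4)^{1/4}\le C(\sqrt D\|e\|+\|e\|_\Sigma)$.*
- *(d) For all $\|e\|\le1$, $\ \|(\nabla\Phi_n-\nabla\Phi)(p_j+b+e)\|\le C(\log d+\sqrt d\|e\|)$.*

*Proof.* We use standard inequalities from Vershynin (2018). Let $g$ be standard Gaussian and fix any $C'$. With probability $1-d^{-C'}$, a 1-Lipschitz function of $g$ is within $C\sqrt{\log d}$ of its mean, and
$$|g^\top Bg-\operatorname{tr}B|\le C\|B\|_F\log d.\tag{6}$$
We take union bounds over the indices and over a polynomially fine grid of times. This suffices because all the quantities are $d^C$-Lipschitz in $t$.

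(a) These bounds follow from the two inequalities above and Lemma B.1. For the last two, use $\mathbb E\|\Sigma p_j\|^2=q$ and $\|\Sigma H^2\|_F/d\le\sqrt{q/d}$.

(b) Given $x_i$, Hoeffding's inequality puts $\bar f(x_i)$ within $C\sqrt{\log d/N}$ of $\phi(b^\top x_i,\|Hx_i\|^2/d)$. The two arguments differ from $u$ and $v$ by at most $C\eta$ and $C(1+A)\eta$, respectively. Now use $|\partial_v\phi(u,\cdot)|\le C\omega$ and $\omega A\le C$.

(c) Let $G$ be an $n\times d$ standard Gaussian matrix. The first claim is the bound $\|G\|\le C\sqrt n$. For the second, take $B=\Sigma^{1/2}(\Sigma+DI)^{-1/2}$. Chevet's inequality gives
$$\mathbb E\|GB\|_{2\to4}\le C(\|B\|_F+n^{1/4}\|B\|)\le C(\sqrt{d/D}+n^{1/4})\le Cn^{1/4}.$$
This norm is 1-Lipschitz in $G$, so the bound holds w.h.p. The mean of $x$ contributes $|e^\top\mu|\le\sqrt D\|e\|$.

(d) Condition on $\bar w=p_j+b$. Replace $x$ by $x\mathbf 1\{\|x\|\le C\sqrt d\}$. W.h.p. this leaves the sample unchanged, and it changes the expected gradient by $o(1)$. Let
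$$\Xi=\sup_{\|e\|\le\rho,\ \|a\|\le1}(\mathbb E_n-\mathbb E)\big[\sigma'((\bar w+e)^\top x)\,a^\top x\big].$$
The summand is a $C$-Lipschitz function of the pair $(\sqrt d\,e^\top x,\ a^\top x)$. The vector-contraction inequality (Maurer, 2016) bounds its Rademacher average by $\sqrt2C$ times the sum of the Rademacher averages of the two coordinates. By symmetrization,
$$\mathbb E\,\Xi\le C(1+\rho\sqrt d)\sqrt{d/n}.$$
Changing one sample changes $\Xi$ by at most $C\sqrt d/n$. Bounded differences therefore give $\Xi\le\mathbb E\,\Xi+C\sqrt{\log d}$ with probability $1-d^{-C'}$. Take a union bound over dyadic $\rho\in[d^{-1/2},2]$. □

## D DETAIL OF THE TRAJECTORY ANALYSIS

Work on the event of Lemma C.1. The vector $\mathbb E_n[\psi(f)\sigma'(w_j^\top x)x]$ has norm at most $C\sqrt d$. It is $Cd$-Lipschitz in $W$ for the largest column norm. Within one step it therefore changes by at most $Chd^{3/2}/D\le C$. Hence, for any bounded scalar $\tilde r$, for almost every $t$, and as long as $\|e_j\|\le1$,
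$$D\dot w_j=\tilde r\,\nabla\Phi(w_j)+\zeta_j+\mathbb E_n[(\psi(f)-\tilde r)\sigma'(w_j^\top x)x],\qquad\|\zeta_j\|\le C(\log d+\sqrt d\|e_j\|).\tag{7}$$

On the range of $\sigma$ we have $-C\le\psi'\le-c$. For any constant $m$ in that range and any function $\mathcal R$, Young's inequality gives
$$\mathbb E_n[(\psi(f)-\psi(m))(f-m+\mathcal R)]\le-c\|f-m\|_n^2+C\|\mathcal R\|_n^2.\tag{8}$$

### D.1 PROOF OF THEOREM 3.2

Put $X_j=\sqrt D\|e_j\|$, $Y_j=\|e_j\|_\Sigma$ and $Q_j=X_j+\eta$. Then $Y_j\le X_j/t_1$ and $X_j(0)=0$. Let $[0,t^*]$ be the largest initial interval in $[0,T]$ on which
$$\max_jX_j^2\le\tfrac12d^{-\epsilon/3}t_1^2,\qquad\operatorname{avg}X_j^2\le d^{-\epsilon/3}t_1^3.\tag{9}$$
On this interval, uniformly, $Q_j=o(t_1)$, $Y_j=o(1)$ and $\operatorname{avg}Y_j^2=o(t_1)$.

**One neuron.** Let $u_j=\mu^\top w_j$, $v_j=\|w_j\|_\Sigma^2$ and $\phi_i^j=\phi_i(u_j,v_j)$. An unmarked $\phi_i$ is evaluated at $(u,v)$. Lemma C.1(a) gives $|p_j^\top\Sigma e_j|\le CAX_j$. Expanding $w_j=p_j+b+e_j$, we obtain
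$$|u_j-u|\le CQ_j,\qquad|v_j-v|\le C(1+A)Q_j+2Y_j^2 .$$
Since $|\partial_v\phi_2(u,\cdot)|\le C\omega$ and $\omega A\le C$,
$$|\phi_1^j-\phi_1|\le C\big((1+A)Q_j+Y_j^2\big),\qquad|\phi_2^j-\phi_2|\le C(Q_j+\omega Y_j^2)=o(\omega).\tag{10}$$
In particular $\phi_2^j\le-c_1t+o(\omega)$ for a constant $c_1>0$, and $|\phi_2^j|\le C\omega$.

By (1), $D(\dot p_j+\dot b)=r(\phi_1\mu+\phi_2\Sigma p_j)$. Subtract this from (7), taken with $\tilde r=r$, and pair with $e_j$:
$$\tfrac12\tfrac d{dt}X_j^2=rI_j+e_j^\top\zeta_j+J_j,$$
where
$$I_j=e_j^\top\big[(\phi_1^j-\phi_1)\mu+(\phi_2^j-\phi_2)\Sigma p_j+\phi_2^j\Sigma(b+e_j)\big],\qquad J_j=\mathbb E_n[(\psi(f)-r)\sigma'(w_j^\top x)e_j^\top x].$$
By (5) and $D\ge\sqrt d$, we have $|e_j^\top\zeta_j|\le CQ_j^2$. By (10),
$$I_j\le C(1+A)Q_j^2+CX_jY_j^2+C\omega\eta Y_j+(-c_1t+o(\omega))Y_j^2 .$$
Here $X_j=o(\omega)$ and $C\omega\eta Y_j\le\frac{c_1}4\omega Y_j^2+C\eta^2$. For $t\ge t_1$ we have $t\ge\omega/2$. For $t\le t_1$ we have $\omega Y_j^2\le2X_j^2/t_1$. In both cases,
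$$\tfrac12\tfrac d{dt}X_j^2\le K(X_j^2+\eta^2)-c\,\omega Y_j^2+J_j,\qquad K=C\big(1+A+t_1^{-1}\mathbf 1_{t\le t_1}\big).\tag{11}$$
Lemma B.1 gives $\exp(C\int_0^TK\,dt)=d^{o(1)}$.

**The average over neurons.** Let $\Delta=\|f-\phi(u,v)\|_n$. Taylor's theorem gives
$$\operatorname{avg}\sigma'(w_j^\top x)e_j^\top x=f-\bar f+\mathcal E,\qquad|\mathcal E|\le C\operatorname{avg}(e_j^\top x)^2 .$$
By Lemma C.1(c), $\|\mathcal E\|_n\le C\operatorname{avg}(X_j^2+Y_j^2)$. Hence $\|\mathcal E\|_n^2\le o(\omega)\operatorname{avg}(X_j^2+Y_j^2)$. By (8) and Lemma C.1(b),
$$\operatorname{avg}J_j\le-c\Delta^2+C\eta^2+o(\omega)\operatorname{avg}(X_j^2+Y_j^2).$$
Average (11) and apply Gronwall's inequality:
$$\sup_{t\le t^*}\operatorname{avg}X_j^2+\int_0^{t^*}\big(\omega\operatorname{avg}Y_j^2+\Delta^2\big)dt\le d^{o(1)}\eta^2.\tag{12}$$

**Closing the argument.** For a single neuron, Lemma C.1(c) gives
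$$|J_j|\le C\Delta(X_j+Y_j)\le X_j^2+c\,\omega Y_j^2+C\Delta^2/t_1,$$
with the same $c$ as in (11). By (11), (12) and Gronwall's inequality, $X_j^2\le d^{o(1)}\eta^2/t_1$. Now (5) yields
$$\max_jX_j^2\le d^{-\epsilon/2+o(1)}t_1^2,\qquad\operatorname{avg}X_j^2\le d^{-\epsilon/2+o(1)}t_1^3 .$$
Both inequalities in (9) are thus strict at $t^*$, so $t^*=T$ by continuity. The theorem follows from (9) and (12). □

### D.2 PROOF OF PROPOSITION 3.3

Work on $[t_0/2,T]$. There $\tau\lambda\ge c\log^2d$, so $\|Pp_j\|_\Sigma\le d^{-10}$. By (10), $\phi_2^j\le-c$. Also $\|P\mu\|^2\le C_0D/\lambda\le1$. Put
$$z_j=Pw_j,\qquad V=\operatorname{avg}\|z_j\|_\Sigma^2,\qquad f^\perp(x)=\operatorname{avg}\sigma((w_j-z_j)^\top x).$$
Theorem 3.2 gives $V=o(1)$. Below, $\delta$ denotes a quantity of size $d^{-1/2-\epsilon+o(1)}$.

**The empirical variance of $f^\perp$.** Let $\pi_j=e^{-\tau}(I-P)w_j(0)$ and $\hat u_j=\mu^\top(w_j-z_j)$. We have $|\hat u_j-u|\le CQ_j$, so $\operatorname{avg}|\hat u_j-u|^2\le d^{-\epsilon+o(1)}$ by (12). Moreover,
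$$(w_j-z_j)^\top x=\hat u_j+\pi_j^\top\xi+((I-P)(b+e_j))^\top\xi .$$
Since $\Sigma=I$ on $\ker P$, the last term has empirical norm at most $C\|b+e_j\|\le C/\sqrt D$. Up to an error of that norm,
$$f^\perp=\operatorname{avg}\sigma(u+\pi_j^\top\xi)+\operatorname{avg}\int_u^{\hat u_j}\sigma'(a+\pi_j^\top\xi)\,da .$$
As in Lemma C.1(b), w.h.p. the first average is within $C\log d/\sqrt d$ of $\phi(u,e^{-2\tau}(d-k)/d)$ at every sample.

For $j\ne j'$, the population covariance of $\sigma'(a+\pi_j^\top\xi)$ and $\sigma'(a'+\pi_{j'}^\top\xi)$ is at most $C|\pi_j^\top\pi_{j'}|$ in absolute value, by Gaussian interpolation. Apply (6), Hoeffding's inequality, and a grid in $t$ and in bounded $a,a'$. W.h.p. all the corresponding empirical covariances are $O(\log d/\sqrt d)$. The second average therefore has empirical variance at most
$$C\frac{\log d}{\sqrt d}\operatorname{avg}|\hat u_j-u|^2+\frac CN .$$
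Put $m=\mathbb E_nf^\perp$. We have shown that $\|f^\perp-m\|_n^2\le\delta$. Also $m=\phi(u,v)+o(1)$, so $\psi(m)\ge c$.

**Contraction.** Use (7) with $\tilde r=\psi(m)$, pair with $z_j$, and average:
$$\frac D2\frac d{dt}\operatorname{avg}\|z_j\|^2=\operatorname{avg}\Big[\tilde r\phi_2^j\|z_j\|_\Sigma^2+(\tilde r\phi_1^jP\mu+\zeta_j)^\top z_j\Big]+\mathbb E_n[(\psi(f)-\psi(m))(f-f^\perp+\mathcal E')].$$
Here $|\mathcal E'|\le C\operatorname{avg}(z_j^\top x)^2$. Lemma C.1(c) and $\lambda\ge D$ give $\|\mathcal E'\|_n\le CV$.

By Theorem 3.2, $\operatorname{avg}\|\zeta_j\|^2\le d^{o(1)}$. Since $\|z_j\|\le\|z_j\|_\Sigma/\sqrt\lambda$, the first term on the right is at most $-cV+d^{o(1)}/\lambda$. By (8), the second is at most $\delta+CV^2$. Hence
$$\frac D2\frac d{dt}\operatorname{avg}\|z_j\|^2\le-cV+\delta .$$
As $V\ge\lambda\operatorname{avg}\|z_j\|^2$, the decay rate is at least $c\lambda/D\ge c\log^2d$. Thus $\operatorname{avg}\|z_j\|^2\le C\delta/\lambda$ on $[t_0,T]$. Integrating the same inequality over $[t_0,T]$ gives $\int V\,dt\le C\delta$. □

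## E DETAIL OF ALIGNMENT AND ELASTICITY ANALYSIS

*Proof of Theorem 4.1.* Two samples of a random unseen class are jointly centered Gaussian, each with covariance $S=\Sigma+sI$, and with cross-covariance $sI$. By Theorem 3.2, (5) and (6), uniformly in $j$ and $t$,
$$\|w_j\|^2=1+o(1),\qquad\|w_j\|_S^2=v+o(1),\qquad w_j(t)^\top Sw_j(0)=\tfrac1d\operatorname{tr}(\Sigma H)+o(1).$$
The Elasticity formula follows because a bounded Lipschitz function has a Gaussian expectation that is continuous in the covariance. Since $\sigma$ is odd, its Hermite expansion gives
$$\mathbb E[\sigma(w_j^\top x)\sigma(w_j^\top x')]=\phi_1(0,\|w_j\|_S^2)^2\,s\|w_j\|^2+O(s^3).$$
This proves the Alignment formula. By (3), $\partial_v\phi_1(0,v)\le-c$, which proves the claims about $\mathrm{Al}_t/\mathrm{Al}_0$.

Finally, $\iota=\mathbb E(G_t-G_0)^2=\frac1d\operatorname{tr}(\Sigma(I-H)^2)$ satisfies $\iota\le v(0)-v(t)\le2\sqrt{C_0\iota}$. The activation is injective and the covariances range over a compact set. Hence $\mathbb E(\sigma(G_t)-\sigma(G_0))^2$ tends to zero exactly when $\iota$ does. □

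## F DETAIL OF RECALL@1 ANALYSIS

In this appendix $x_l,\xi_l$ denote the evaluation data, and $S=\Sigma+sI\preceq2\Sigma$.

**Lemma F.1** (Bilinear Scores). *Let $B\succeq0$ be nonzero and independent of the evaluation data. Put $\nu_B=\|\Sigma^{1/2}B\Sigma^{1/2}\|_F$ and $\kappa_B=\nu_B+s\operatorname{tr}B$. Scores of the form $x_0^\top Bx_l+o_{\mathbb P}(\kappa_B)$ have Recall@1 equal to*
$$\mathbb E_{\xi_0}R_M\big(s\operatorname{tr}B/\|\Sigma^{1/2}B\xi_0\|\big)+o_{\mathbb P}(1).$$
*This tends to $1/M$ if $s\operatorname{tr}B/\nu_B\to0$, and to $1$ if that ratio diverges.*

*Proof.* The terms involving a class mean have variance $O(s\nu_B^2)$, since $\Sigma\succeq I$. So the scores equal
$$\xi_0^\top B\xi_l+s\operatorname{tr}B\,\mathbf 1_{l=1}+o_{\mathbb P}(\kappa_B).$$
Given $\xi_0$, the first terms are i.i.d. $\mathcal N(0,\nu_B^2\chi^2)$, where $\chi=\|\Sigma^{1/2}B\xi_0\|/\nu_B$. The variable $\chi^2$ is a convex combination of independent squared standard normals. Hence $\mathbb E\chi^2=1$ and $\mathbb Ee^{-a\chi^2}\le(1+2a)^{-1/2}$ for $a>0$. Both $\chi$ and $1/\chi$ are therefore tight, uniformly in $B$.

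Without the error terms, the winning margin has the law of $s\operatorname{tr}B+\nu_B\chi(Z_1-\max_{l\ge2}Z_l)$. The probability that its absolute value is below $a\kappa_B$ tends to zero with $a$, uniformly in $B$. When $\nu_B\ge\sqrt a\kappa_B$, this follows from the bounded density of $Z_1$ and the tightness of $1/\chi$. Otherwise it follows from the tightness of $\chi$. So the errors change the outcome with probability $o(1)$. Markov's inequality gives the statement conditional on the weights. □

**Lemma F.2** (Linearization of Feature Similarity). *Let $t\in[0,T]$ be deterministic, put $\kappa=\nu_t+s$, and suppose $N\kappa^2\to\infty$. Let $w_j=p_j+g_j$ be independent of the evaluation data, with*
$$\max_j\|g_j\|_\Sigma=o_{\mathbb P}(1),\qquad\operatorname{avg}\|g_j\|_\Sigma^2=o_{\mathbb P}(\kappa).$$
*Then the features $\sigma(W^\top x)$ satisfy (2).*

*Proof.* By (5) and (6), uniformly in $j\ne j'$,
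$$\|w_j\|=1+o_{\mathbb P}(1),\qquad\|w_j\|_S^2=v+o_{\mathbb P}(1),\qquad w_j^\top Sw_{j'}=o_{\mathbb P}(1).$$
Put $\gamma=\phi_1(0,v)$, $\gamma_j=\phi_1(0,\|w_j\|_S^2)$ and $\rho_j(z)=\sigma(z)-\gamma_jz$. Then $\max_j|\gamma_j-\gamma|=o_{\mathbb P}(1)$ and
$$\sigma(z)\sigma(z')=\gamma_j^2zz'+\rho_j(z)\sigma(z')+\gamma_jz\,\rho_j(z').\tag{13}$$

**Linear term.** Let $U$ and $U'$ have columns $S^{1/2}p_j/\sqrt N$ and $S^{1/2}g_j/\sqrt N$. Let $\|\cdot\|_4$ be the Schatten 4-norm. Independence of the $p_j$ gives
$$\mathbb E\|UU^\top-SH^2/d\|_F^2\le C/N=o(\kappa^2).$$
So $\|U\|_4^2=O_{\mathbb P}(\kappa)$, while $\|U'\|_4^2\le\|U'\|_F^2=o_{\mathbb P}(\kappa)$. Put
$$E=\operatorname{avg}\gamma_j^2w_jw_j^\top-\gamma^2H^2/d .$$
Hölder's inequality for Schatten norms gives $\|S^{1/2}ES^{1/2}\|_F=o_{\mathbb P}(\kappa)$. Also $\operatorname{tr}E=o_{\mathbb P}(1)$. Given the weights, $x_0^\top Ex_l$ has mean $s\operatorname{tr}E\,\mathbf 1_{l=1}$ and variance at most $2\|S^{1/2}ES^{1/2}\|_F^2$. It is therefore $o_{\mathbb P}(\kappa)$.

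**Nonlinear terms.** We use a moment bound in the style of Taqqu (1977). Up to exchanging $x_0$ and $x_l$, both remaining terms of (13) give an average of the form $\operatorname{avg}\rho_j(w_j^\top x_0)h_j(w_j^\top x_l)$, where $h_j$ is odd with bounded derivatives. Given the weights, its second moment is the average over $j,j'$ of
$$\mathbb E\big[\rho_j(w_j^\top x_0)\,\rho_{j'}(w_{j'}^\top x_0)\,h_j(w_j^\top x_l)\,h_{j'}(w_{j'}^\top x_l)\big].\tag{14}$$
For $j\ne j'$, the off-diagonal covariances of these four Gaussian variables are bounded by $\varrho=|w_j^\top Sw_{j'}|+Cs$. Multiply them all by $\vartheta\in[0,1]$. By Gaussian interpolation, each derivative in $\vartheta$ produces one off-diagonal covariance and differentiates two of the four functions.

At $\vartheta=0$ the expectation factorizes, and $\mathbb E\rho_j=\mathbb E\rho_j'=\mathbb E\rho_j''=\mathbb Eh_j=0$. A nonzero term thus needs at least $3+3+1+1=8$ differentiations. The $\vartheta$-derivatives of orders $0$ through $3$ vanish at zero, so (14) is $O(\varrho^4)$.

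The average of $(w_j^\top Sw_{j'})^2$ over all pairs equals $\|U+U'\|_4^4=O_{\mathbb P}(\kappa^2)$. The second moment is therefore at most
$$\frac CN+Cs^4+O_{\mathbb P}(\kappa^2)\max_{j\ne j'}(w_j^\top Sw_{j'})^2=o_{\mathbb P}(\kappa^2).$$

**Conclusion.** We have proved that
$$\tfrac1NF(x_0)^\top F(x_l)=\gamma^2x_0^\top H^2x_l/d+o_{\mathbb P}(\kappa).$$
Apply Lemma F.1 with $B=H^2/d$, whose trace is $1+o(1)$. This proves (2) for the inner product.

For the cosine, replace $w_j$ by $p_j$ and apply the law of large numbers given $x_l$. This gives $\|F(x_l)\|^2/N=\mathbb E\sigma(\sqrt vZ)^2+o_{\mathbb P}(1)$. The scores are $O_{\mathbb P}(\kappa)$, so normalization changes them only by a common factor and an error $o_{\mathbb P}(\kappa)$. □

*Proof of Theorem 4.2.* Since $\nu_t\ge\nu_T$, we have $\kappa\ge Dd^{-1+\epsilon'}$. Hence $N\kappa^2\to\infty$ and $\|b\|_\Sigma^2=o(\kappa)$. Let $\mathcal G$ be the event of Theorem 3.2. By Fubini's theorem and Markov's inequality,
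$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{avg}\|e_j\|_\Sigma^2]\le Dd^{-1+\epsilon'/2}$$
outside a deterministic set of times of measure $o(1)$. Apply Lemma F.2 with $g_j=b+e_j$. At $t=0$, apply it with $g_j=0$. □

*Proof of Theorem 4.3.* At initialization, $\nu_0\ge\lambda/d\gg d^{-1/2}$ and $s/\nu_0\to0$. Lemmas F.1 and F.2 give part 1.

For $t\ge t_0$, the matrix $\Sigma H^2$ has norm at most $d^{-10}$ on the range of $P$. It equals $(1+o(1))I$ on $\ker P$. Since $k\le C_0d/\lambda=o(d)$, we get $\nu_t\sqrt d\to1$ and $\|\Sigma H^2g\|/\sqrt d\to1$ in probability. With $g_j=b+e_j$,
$$\|g_j\|_\Sigma^2=\|Pg_j\|_\Sigma^2+\|(I-P)g_j\|^2\le2\|Pw_j\|_\Sigma^2+C/D .$$
By Proposition 3.3 and the preceding Fubini argument, $\operatorname{avg}\|g_j\|_\Sigma^2=o_{\mathbb P}(d^{-1/2})$ for most times in $[t_0,T]$. If $\|\Sigma\|\le\lambda d^{o(1)}$, the supremum bound of that proposition gives this at all times in $[t_0,T]$. Lemma F.2 now gives the limit $R_M(\theta)$. Letting $t_0\to0$ sufficiently slowly proves part 2.

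If $N\asymp d$ and $s\sqrt d\to\infty$, then $N\kappa^2\to\infty$ still holds. The same argument gives the limit $1$.

For part 3, data with covariance $\Sigma\succeq I$ can be simulated from data with covariance $I$ by adding independent noise. It suffices to bound the optimal rule for $\Sigma=I$. By the Gaussian likelihood ratio, that rule maximizes
$$x_0^\top x_l-\frac{s}{2(1+s)}\|x_l\|^2 .$$
The second term varies across $l$ by $O_{\mathbb P}(s\sqrt d)=o_{\mathbb P}(\sqrt d)$. The vector $(x_0^\top x_l/\sqrt d)_l$ converges in law to $(Z_l+\theta\mathbf 1_{l=1})_l$. The optimal success probability thus tends to $R_M(\theta)$. □

*Proof of Proposition 4.4.* For part 1, apply Lemma F.2 at time $0$ with $g_j=u(t)\mu/D$. This is allowed because $\|g_j\|_\Sigma^2\le C/D=o(\nu_0)$.

For part 2, let $B=WW^\top/N$. Since $N/d\to\infty$, w.h.p. the spectrum of $B_0=W(0)W(0)^\top/N$ lies in $[1/(2d),2/d]$. The quadratic forms of $B$ and $B_0$ agree on $\ker(W-W(0))^\top$. This subspace has codimension less than $k$, so it contains a unit vector in the range of $P$. Therefore
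$$\nu_B\ge\lambda\|PBP\|_F\ge\frac\lambda{2d},\qquad\operatorname{tr}B\le2+\sqrt k\,\|B\|_F\le2+\sqrt k\,\nu_B .$$
It follows that $s\operatorname{tr}B/\nu_B\le4sd/\lambda+s\sqrt k\to0$. Lemma F.1 completes the proof. □
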